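\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\LD}{\mathrm{LD}}
\newcommand{\Zi}{\mathbb{Z}[\mathrm{i}]}

\begin{document}
\title{The Gaussian Butterfly Network with Relay-Source Feedback: Where the Deterministic Model Fails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The full-duplex Gaussian butterfly network with noiseless, rate-limited relay-source feedback is studied at high SNR, for symmetric SNR exponents and fixed nonzero complex gains. Its generalized degrees of freedom (GDoF) region is compared with the known capacity region of its linear deterministic model. The outcome depends on one ratio $g$ of the six gains. For $g=1$ the two regions coincide. For every $g\neq1$ a new bound on twice the sum-rate is derived. It determines the sum-GDoF, which can be as low as $5/6$ of the deterministic value, and it determines the whole region when $g$ is not rational. For rational $g\ne1$ the region is smaller still if there is no feedback and the source-relay and relay-destination exponents are equal and exceed a positive cross exponent. In that setting, for $g=-1$, the GDoF region is not a polygon. It is also shown that for $g\neq1$ feedback raises the sum-GDoF in a regime where it is useless in the deterministic model.
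\end{abstract}

\begin{IEEEkeywords}
Butterfly network, feedback, generalized degrees of freedom, interference neutralization, sumset inequalities.
\end{IEEEkeywords}

\section{Introduction}
In the wireless butterfly network (BFN), two sources reach their destinations through one relay, and each destination overhears only the source it is not interested in. Avestimehr and Ho \cite{AH} approximated the capacity of the symmetric half-duplex Gaussian BFN, guided by the linear deterministic (LD) model of \cite{ADT}. Chaaban, Sezgin, and Tuninetti \cite{CST} added relay-source feedback to the full-duplex network and found the capacity region of its symmetric LD model. In that model a feedback bit can add two bits to the sum-capacity, while feedback has no effect if the relay-destination links are at least as strong as the cross links. Their schemes rely on interference neutralization (see also \cite{MDFT}), which was later used to obtain the generalized degrees of freedom (GDoF) of the symmetric interference relay channel with strong interference \cite{GCS}.

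The LD model is meant to describe the Gaussian network at high SNR. In this paper, we ask how far the capacity region of \cite{CST} extends to that network. The six links of the BFN form a cycle, so that one ratio $g$ of the gains cannot be removed by rescaling the signals. The LD model has no counterpart of this ratio. We show that the region of \cite{CST} is the GDoF region for all symmetric link strengths if and only if $g=1$.

Anand and Kumar \cite{AK} already observed that the LD model can misrepresent a Gaussian relay network, because it can misjudge the value of a cut. The effect found here is of a different kind: no cut contains the whole cycle, since the relay appears in it both as a receiver and as a transmitter. Bounds on twice the sum-rate occur in layered two-unicast networks \cite{SA}. The dependence of degrees of freedom on the rationality of the gains was discovered by Etkin and Ordentlich \cite{EO} for interference channels with at least three users; see also \cite{MGK,WSV}. Sun \cite{Sun} recently studied the role of a cross-ratio in distributed computation over finite fields. In the BFN, such arithmetic effects appear with two users and one relay.

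\subsection{Contributions}
Let $n_c,n_s,n_r,n_f$ be the exponents of the cross, source-relay, relay-destination, and feedback links, the same for both users. Our results are the following.
\begin{itemize}
\item \textbf{A new upper bound}: If $g\ne1$ and $n_c\le\min\{n_s,n_r\}$, every GDoF pair satisfies $2(d_1+d_2)\le n_c+n_s+n_r+n_f$.
\item \textbf{Matching schemes}: This bound and those of \cite{CST} give the sum-GDoF for every $g$, and the GDoF region for $g=1$ and for every $g\notin\mathbb{Q}$. This holds for all values of the four exponents.
\item \textbf{Rational gains}: Let $n_s=n_r=n>n_c>0$ and $\delta=n-d_1+n_f$. For rational $g\ne1$ we prove that $d_2=O(1/\log(1/\delta))$ as $\delta\to0$. For $g=-1$ we construct a scheme attaining this order, so the region without feedback is not a polygon.
\end{itemize}
For instance, take $(n_c,n_s,n_r,n_f)=(1,2,2,0)$ and let all gains be $1$. Then $(2,1)$ is achievable, as the LD model predicts. Rotating one gain by any angle in $(0,2\pi)$ lowers the sum-GDoF from $3$ to $5/2$. If user 1 keeps $d_1=2$, then user 2 gets $1/2$, unless the angle is $\pi$, in which case it gets $0$.

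\subsection{Paper Organization}
Sect.~\ref{sec:model} defines the network and Sect.~\ref{sec:upper} gives the upper bounds. The coding strategies are presented in Sect.~\ref{sec:strat}, and the bounds are matched in Sect.~\ref{sec:weak} and~\ref{sec:strong}. Rational gains are treated in Sect.~\ref{sec:rat} and the value of feedback in Sect.~\ref{sec:gain}. Sect.~\ref{sec:sum} is a summary. The converse proofs are in the appendices.

\subsection{Notation}
Logarithms are to base 2 and $(x)^+=\max\{0,x\}$. We write $\Zi$ for the Gaussian integers and $[x]$ for a nearest point of $\Zi$, taken componentwise for vectors. The set $\mathbb{Q}$ consists of the real rationals, so $g\notin\mathbb{Q}$ includes every non-real $g$.

\section{The Gaussian butterfly network with feedback}
\label{sec:model}
As in \cite{CST}, node 0 is the relay, and source $j\in\{1,2\}$ sends a message $M_j$ of rate $R_j$ to node $j+2$. The messages are independent and uniform. The outputs are
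\begin{align*}
Y_0&=P^{n_s/2}(h_{10}X_1+h_{20}X_2)+Z_0,\\
Y_3&=P^{n_c/2}h_{23}X_2+P^{n_r/2}h_{03}X_r+Z_3,\\
Y_4&=P^{n_c/2}h_{14}X_1+P^{n_r/2}h_{04}X_r+Z_4.
\end{align*}
The inputs have average power at most 1, and the noises are i.i.d.\ $\mathcal{CN}(0,1)$. The gains $h_{jk}\in\mathbb{C}\setminus\{0\}$ are fixed and known to all nodes, and the exponents are non-negative reals. In channel use $i$ the relay also sends $F_i\in\{1,\dots,\lfloor P^{n_f}\rfloor\}$ to both sources over a noiseless out-of-band link. The pair $(X_{r,i},F_i)$ is a function of $Y_0^{i-1}$, and $X_{j,i}$ is a function of $(M_j,F^{i-1})$.

Achievable rates are defined by vanishing average error probability. The GDoF region $\cD$ is the set of limits $(d_1,d_2)=\lim_{P\to\infty}(R_1(P),R_2(P))/\log P$ of achievable pairs. It is closed and convex. The sum-GDoF is $d_\Sigma=\max_{\cD}(d_1+d_2)$.

Define
\[
g=\frac{h_{10}h_{23}h_{04}}{h_{20}h_{14}h_{03}}.
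\]
Exchanging the users replaces $g$ by $1/g$. Put $A=P^{n_c/2}h_{10}X_1$, $B=P^{n_c/2}h_{20}X_2$, and $X=P^{n_r/2}(h_{10}h_{04}/h_{14})X_r$. After multiplying $Y_3$ and $Y_4$ by constants, the channel becomes
\begin{equation}
\label{eq:model}
Y_0=P^{(n_s-n_c)/2}(A+B)+Z_0,\qquad Y_3=X+gB+Z_3,\qquad Y_4=X+A+Z_4.
\end{equation}
The noise variances are now positive constants. The power limits are constant multiples of $P^{n_c}$ for $A$ and $B$, and of $P^{n_r}$ for $X$. We use \eqref{eq:model} from now on.

\section{Upper Bounds for the Gaussian BFN with feedback}
\label{sec:upper}
Let $\cD_{\LD}$ be the set of pairs satisfying
\begin{subequations}
\label{eq:LD}
\begin{align}
0\le d_j&\le\min\{n_s,\ n_r+n_f,\ \max\{n_c,n_r\}\},\qquad j=1,2,\label{eq:LDa}\\
d_1+d_2&\le\max\{n_r,n_c\}+n_c,\label{eq:LDb}\\
d_1+d_2&\le\max\{n_r,n_c\}+(n_s-n_c)^+,\label{eq:LDc}\\
d_1+d_2&\le n_s+n_c.\label{eq:LDd}
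\end{align}
\end{subequations}
For integer parameters this is the capacity region of the LD network \cite[Thms.~1 and~2]{CST}. Let $\cD^*$ be the subset of $\cD_{\LD}$ on which also
\begin{equation}
\label{eq:new}
2(d_1+d_2)\le\max\{n_s,n_c\}+\max\{n_r,n_c\}+n_c+n_f.
\end{equation}

\begin{theorem}
\label{thm:outer}
For every $g$ we have $\cD\subseteq\cD_{\LD}$. If $g\ne1$, then $\cD\subseteq\cD^*$.
\end{theorem}
The proof is given in Appendix~\ref{app:outer}.

The reason for \eqref{eq:new} is the signal $X+A+gB$. Up to noise, it equals both $Y_3+A$ and $Y_4+gB$. Given the feedback, each destination can therefore compute it after decoding, so it takes up signal levels at both destinations and its entropy should be small. On the other hand, this signal would give the relay $A+gB$ in addition to $A+B$. If $g\ne1$, the relay would then know both messages, so the entropy must be large whenever $d_1+d_2$ is well above $n_s$.

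\section{Achievable Strategies}
\label{sec:strat}
The strategies of this section lead to the following result.
\begin{theorem}
\label{thm:ach}
For all exponents $n_c,n_s,n_r,n_f\geq0$:
\begin{enumerate}
\item[(a)] If $g=1$, or if $n_c\ge\min\{n_s,n_r\}$, then $\cD=\cD_{\LD}$.
\item[(b)] If $g\notin\mathbb{Q}$, then $\cD=\cD^*$.
\item[(c)] For every $g\ne1$, $d_\Sigma=\max_{\cD^*}(d_1+d_2)$.
\end{enumerate}
\end{theorem}
The proof is completed in Sect.~\ref{sec:weak} and~\ref{sec:strong}. The case $n_s\le n_c$ follows from a known scheme, so we assume $n_s>n_c$ in this section. Amounts of information are measured in units of $\log P$ bits.

\subsection{Signal levels}
\label{sec:levels}
Set
\begin{equation}
\label{eq:res}
c=\min\{n_c,n_r+n_f\},\qquad \alpha=n_s-c,\qquad \beta=(n_r-n_c)^+,\qquad
f=\begin{cases}n_f,&n_r\ge n_c,\\0,&n_r<n_c.\end{cases}
\end{equation}
We split the channel into a \emph{band} of width $c$, where all three transmitters interact, an \emph{uplink} of rate $\alpha$, a \emph{downlink} of rate $\beta$, and a feedback link of rate $f$.

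Fix a small $\epsilon>0$. Let $K_y=\max\{1,\lfloor P^{y/2-2\epsilon}\rfloor\}$, and let $\cQ_y$ be the set of Gaussian integers with real and imaginary parts in $\{0,\dots,K_y-1\}$. Write $K=K_c$ and $\cQ=\cQ_c$. The nodes send
\begin{align*}
A&=P^{c/2+\epsilon}e_1'+P^{\epsilon}a+P^{\epsilon-(n_s-n_c)/2}e_1,\\
B&=P^{c/2+\epsilon}e_2'+P^{\epsilon}b+P^{\epsilon-(n_s-n_c)/2}e_2,\\
X&=P^{c/2+\epsilon}t+P^{\epsilon}x,
\end{align*}
where $e_j'\in\cQ_{n_c-c}$, $e_j\in\cQ_{n_s-n_c}$, and $t\in\cQ_\beta$. The band signals $a,b,x$ have magnitude $O(K)$, and they are zero if $c=0$. For large $P$ the power constraints hold, except possibly at the relay when $c>n_r$.

In that exceptional case $t=0$ and $f=0$, and the sources transmit on behalf of the relay. One channel use in advance, the relay feeds back the point $X'$ of $P^{(n_r-\epsilon)/2}\Zi$ nearest to $X$. There are $O(1+P^{c-n_r-\epsilon})$ possible points, and $0<c-n_r\le n_f$, so they fit on the feedback link. The relay transmits only $X-X'$, while the sources add $X'$ to $A$ and $X'/g$ to $B$. All power constraints now hold. The outputs $Y_3,Y_4$ are unchanged, and the relay subtracts the known extra term from $Y_0$.

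At most one of $n_c-c$ and $\beta$ is positive. Hence each receiver sees a single lattice in the top layer, and can decode and remove that layer by rounding. After division by $P^\epsilon$, nodes 0, 3, and 4 are left with
\begin{equation}
\label{eq:band}
a+b,\qquad x+gb,\qquad x+a,
\end{equation}
respectively, up to errors that tend to zero in probability as $P\to\infty$. They can thus distinguish points whose distance is bounded below by a positive constant. In every strategy below the relay determines $a+b$ exactly. It removes this term and then decodes $e_1+e_2$.

The symbol $t$ is the downlink. It carries $\beta-O(\epsilon)$ units to both destinations. The sums $e_1+e_2$ and $e_1'+e_2'$ are the uplink, with $\alpha-O(\epsilon)$ units. The uplink can deliver the sum of two integers of magnitude $O(P^y)$, one from each source, at a cost of $y+o(1)$ units. To do so, the sources shift their integers to be non-negative and cut the binary expansions at the same places; the sums of the pieces determine the total. Several such sums can share the uplink, separated by one guard bit each.

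We now describe the use of the band. Throughout, $u,v,z$ are data symbols of source 1 and $w$ is a data symbol of source 2. We write $v^-$ for an earlier symbol $v$ that the relay has already decoded.

\subsection{Decode-forward, compute-forward, and cooperative neutralization}
These three strategies are Gaussian versions of those in \cite{CST}. They work for every $g$, with data symbols in $\cQ$.

\subsubsection{Decode-forward (DF)} Take $a=v$, $b=0$, $x=v^-$. The relay decodes $v$ and node 3 decodes $v^-$.

\subsubsection{Compute-forward (CF)} Take $a=u$, $b=w$, $x=0$. As in \cite{NG}, the relay decodes $u+w$, which it sends on the downlink. Node 3 decodes $w$ from the band, node 4 decodes $u$, and each subtracts its symbol from the sum.

\subsubsection{Cooperative neutralization (CN)} Fix an integer $\lambda\ge3\max\{1,1/|g|\}$. The relay learns $\lambda u+[\lambda gw]$ in advance from the uplink. Take $a=\lambda u$, $b=\lambda w$, and $x=-\lambda u-[\lambda gw]$. Up to a rounding error of magnitude less than 1, node 3 sees $-\lambda u$ and node 4 sees $-\lambda gw$, so both decode. The relay finds $a+b\in\lambda\Zi$ by rounding.

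\subsection{Feedback-aided neutralization}
In CN the relay's band observation carries no extra data. The scheme of \cite{CST} places an additional symbol there, which the relay recovers because it already knows $a+b$. For $g\neq1$ it knows $a+gb$ instead. Feedback-aided neutralization (FN) removes this mismatch.

Let $u,w,z\in\cQ$. The relay learns $u+w$ in advance from the uplink and feeds it back. Take
\[
a=u+(g-1)(u+w)+z,\qquad b=w,\qquad x=-g(u+w).
\]
The three observations \eqref{eq:band} are $g(u+w)+z$, $-gu$, and $z-w$. The relay decodes $z$ and sends it on the downlink. Then node 3 has $(u,z)$ and node 4 has $w$. If $g=1$, no feedback is needed, and FN is the superposition of CN and DF used in \cite{CST}.

\subsection{Skew neutralization}
Without feedback, the mismatch leaves a residue $(1-g)u$ at node 4. Skew neutralization (SN) keeps this residue separable from $gw$ by using constellations of half the rate. The next lemma uses real signaling over a complex channel, as in \cite{CJW}, and multi-layer constellations, as in \cite{EO,MGK,WSV}.

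\begin{lemma}
\label{lem:H}
Let $g\notin\mathbb{Q}$ and $\epsilon>0$. There is $\rho>0$ such that, for all large $K$, some set $\cH\subset\Zi$ containing $0$ has the following properties.
\begin{enumerate}
\item[(i)] Its points have magnitude $O(K)$, and $K^{1-\epsilon}\le|\cH|\le K$.
\item[(ii)] The sum of two of its points can be delivered on the uplink with $\log K+O(1)$ bits.
\item[(iii)] $|(1-g)y+gy'|\ge\rho$ whenever $y,y'\in\cH+\cH+\cH-\cH-\cH-\cH$ are not both zero.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\gamma=g/(1-g)\notin\mathbb{Q}$. For (iii) it suffices to bound $|y+\gamma y'|$ from below. If $\gamma$ is not real, take $\cH=\{0,\dots,K-1\}$. Then $|y+\gamma y'|\ge\min\{1,|\operatorname{Im}\gamma|\}$.

If $\gamma$ is real, there are coprime $p,q$ with $q$ arbitrarily large and $|\gamma-p/q|<q^{-2}$. For integers $r,r'$, not both zero, with $|r'|\le q/2$, we have
\[
|r+\gamma r'|\ge\frac{|rq+pr'|}{q}-\frac{|r'|}{q^2}\ge\frac1{2q}.
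\]
Let $\Lambda=\lceil2q^2(1+|\gamma|)\rceil+1$ and $m=\lfloor\log_\Lambda K\rfloor$. Let $\cH$ consist of the points whose real and imaginary parts have $m$ digits in base $\Lambda$, each at most $q/6$. Then (i) holds if $q$ is large enough. For (ii), the sources rewrite their digit strings in base $q$ and add them on the uplink. No carries occur, and $2m\log q\le\log K$.

For (iii), the real and imaginary parts of $y,y'$ have expansions with signed digits of magnitude at most $q/2$. Choose a part in which some digit pair is nonzero, and let $\ell$ be the highest such position. The corresponding part of $y+\gamma y'$ has magnitude at least
\[
\frac{\Lambda^\ell}{2q}-\frac{q(1+|\gamma|)}{2}\cdot\frac{\Lambda^\ell}{\Lambda-1}\ge\frac1{4q}.\qedhere
\]
\end{proof}

In SN, $u,v,z,w\in\cH$, and the relay learns $u+w$ in advance from the uplink. Take
\[
a=u+(1-g)v+gz,\qquad b=w,\qquad x=-g(u+w)+(1-g)v^-.
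\]
The observations are
\begin{align*}
a+b&=(u+w)+(1-g)v+gz,\\
x+gb&=(1-g)v^--gu,\\
x+a&=(1-g)(u+v+v^-)+g(z-w).
\end{align*}
By Lemma~\ref{lem:H}(iii), the relay decodes $(v,z)$, node 3 decodes $(v^-,u)$, and node 4 decodes $z-w$. The relay sends $z$ on the downlink, which gives $z$ to node 3 and $w$ to node 4.

\subsection{Combining the strategies}
We say that a strategy has \emph{share} $y$ if it occupies the band in a fraction $y/c$ of the channel uses. Its costs and its GDoF are then $y$ times the entries of Table~\ref{tab}. Source 1 can also \emph{bypass} the band by sending data over the uplink and then the downlink. This yields $(y,0)$ at a cost of $y$ on each.

\begin{table}[ht]
\centering
\caption{Costs and GDoF per unit share, in the limit $\epsilon\to0$.}
\label{tab}
\begin{tabular}{lcccc}
\toprule
Strategy&Uplink&Downlink&Feedback&GDoF\\
\midrule
DF&0&0&0&$(1,0)$\\
CF&0&1&0&$(1,1)$\\
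CN&1&0&0&$(1,1)$\\
FN&1&1&1 (0 if $g=1$)&$(2,1)$\\
SN ($g\notin\mathbb{Q}$)&$1/2$&$1/2$&0&$(3/2,1/2)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}
\label{lem:comb}
If the shares sum to at most $c$, and the total uplink, downlink, and feedback costs are at most $\alpha$, $\beta$, and $f$, then the total GDoF pair lies in $\cD$.
\end{lemma}
\begin{proof}
Reduce all shares and the bypass slightly, so that the fractions of time are rational and every link in use has slack. Divide time into frames of fixed length, all with the same pattern of strategies. For the band symbols of frame $j$, the advance information goes over the uplink in frame $j-2$, the feedback is sent in frame $j-1$, and the downlink is used in frame $j+1$. The symbol $v^-$ is the symbol $v$ from the same position in frame $j-2$, initially zero. This schedule is causal, and the relay knows $x$ early enough to feed back $X'$ when Sect.~\ref{sec:levels} requires it.

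Run a fixed large number of frames, with two extra frames at each end. The number of decoding steps does not depend on $P$, so the error probability $p_e$ of this block tends to zero as $P\to\infty$. All decisions are taken within the sets of valid symbols, so the power constraints hold even after an error.

For fixed $P$, repeating the block gives a memoryless interference channel from the data to their estimates. If user $j$ has $b_j$ data bits per block, then independent random outer codes achieve $(1-p_e)b_j-1$ bits per block, by Fano's inequality. Now let $P\to\infty$, and then let the number of frames grow and $\epsilon$ and the slack vanish.
\end{proof}

\section{Achievability for $n_s\le n_c$}
\label{sec:weak}
Here $\cD^*=\cD_{\LD}$ is given by $0\le d_j\le\min\{n_s,n_r+n_f\}$ and $d_1+d_2\le\max\{n_r,n_c\}$.
\begin{lemma}
\label{lem:weak}
If $n_s\le n_c$, then $\cD_{\LD}\subseteq\cD$ for every $g$.
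\end{lemma}
\begin{proof}
We may assume $\min\{n_s,n_r+n_f\}>0$. We deliver both messages to both destinations by noisy network coding \cite[Thm.~1]{NNC}. With independent inputs and quantized outputs $\hat Y_j$, this scheme achieves all rates such that, for each destination $k$ and each cut $S\not\ni k$ containing a source, the total rate of the sources in $S$ is less than
\[
I(X(S);\hat Y(S^c),Y_k|X(S^c))-I(Y(S);\hat Y(S)|X(S),X(S^c),\hat Y(S^c),Y_k).
\]
The relay's input is $X_0=(X_r,F)$, and $Y_1=Y_2=F$. Choose Gaussian inputs, uniform $F$, $\hat Y_1=\hat Y_2=F$, constant $\hat Y_3,\hat Y_4$, and $\hat Y_0=Y_0+\hat Z$ with independent $\hat Z\sim\mathcal{CN}(0,1)$. The subtracted term is at most one bit. For $k=3$ the position of node 4 is irrelevant, and the first term has the following pre-log:
\[
\begin{array}{c|cccccc}
S&\{1\}&\{0,1\}&\{2\}&\{0,2\}&\{1,2\}&\{0,1,2\}\\\hline
&n_s&n_r+n_f&n_c&\max\{n_r,n_c\}+n_f&n_s+n_c&\max\{n_r,n_c\}
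\end{array}
\]
The case $k=4$ is symmetric. Every point of $\cD_{\LD}$ satisfies these constraints.
\end{proof}

\section{Achievability for $n_s>n_c$}
\label{sec:strong}
With the parameters \eqref{eq:res}, let $\mu=\min\{\alpha,\beta\}$ and $\nu=|\alpha-\beta|$. Substitution in \eqref{eq:LD} and \eqref{eq:new} shows that $\cD^*$ is the region
\begin{equation}
\label{eq:y}
0\le d_j\le c+\mu,\qquad d_1+d_2\le c+\mu+y^*,\qquad y^*=\min\Big\{c,\ \mu+\nu,\ \frac{c+\nu+f}2\Big\}.
\end{equation}
The region $\cD_{\LD}$ is obtained by dropping the last term of the minimum. If $n_r\le n_c$, then $\mu=0$ and that term is redundant.

\begin{lemma}
\label{lem:strong}
Let $n_s>n_c$. If $g\notin\mathbb{Q}$ or $\mu=0$, then $(c+\mu,y^*)\in\cD$. If $g=1$, then $(c+\mu,\min\{c,\mu+\nu\})\in\cD$. For every $g$, $d_\Sigma\ge c+\mu+y^*$.
\end{lemma}
\begin{proof}
Define
\[
y_1=\min\{c,\nu\},\qquad y_2=\min\{c-y_1,\mu,f\},\qquad y_3=\min\Big\{\mu-y_2,\frac{c-y_1-y_2}2\Big\}.
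\]
Give share $y_1$ to CN if $\alpha\ge\beta$, and to CF otherwise. Give share $y_2$ to FN, share $2y_3$ to SN, and the rest of the band to DF. Let source 1 bypass the band at rate $\mu-y_2-y_3$. The weaker of the uplink and the downlink then carries $\mu$, the stronger carries $\mu+y_1\le\mu+\nu$, and the feedback link carries $y_2\le f$. Lemma~\ref{lem:comb} gives
\begin{align*}
d_1&=y_1+2y_2+3y_3+(c-y_1-y_2-2y_3)+(\mu-y_2-y_3)=c+\mu,\\
d_2&=y_1+y_2+y_3.
\end{align*}
We check that $d_2\ge y^*$. If $y_1+y_2=c$, then $d_2=c$. Otherwise $y_1=\nu$. If in addition $y_2+y_3=\mu$, then $d_2=\mu+\nu$. In the remaining case $y_2=f$ and $y_3=(c-\nu-f)/2$, so $d_2=(c+\nu+f)/2$.

Only SN requires $g\notin\mathbb{Q}$, and it is not used if $\mu=0$. If $g=1$, then FN costs no feedback, so the same allocation works with $f$ replaced by $\infty$, and it has $y_3=0$. Finally, for arbitrary $g$, replace the share $2y_3$ of SN by shares $y_3$ of CF and $y_3$ of CN. The costs are unchanged, and the contribution $(3y_3,y_3)$ becomes $(2y_3,2y_3)$, which has the same sum.
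\end{proof}

Exchanging the users gives the other corner point, since the conditions $g=1$ and $g\notin\mathbb{Q}$ are invariant under $g\mapsto1/g$. Time sharing, Lemmas~\ref{lem:weak} and~\ref{lem:strong}, and Thm.~\ref{thm:outer} now prove Thm.~\ref{thm:ach}.

\section{Rational gains}
\label{sec:rat}
For rational $g$ the strategy SN is unavailable. The next theorem shows that, in general, no other code can take its place.

\begin{theorem}
\label{thm:rat}
Let $n_s=n_r=n>n_c>0$. For $0\le d_1\le n$, let $d_2^{\max}$ be the largest $d_2$ with $(d_1,d_2)\in\cD$, and put $\delta=n-d_1+n_f$.
\begin{enumerate}
\item[(a)] Let $g\ne1$ be rational. Then $d_2^{\max}=0$ if $\delta=0$. For $0<\delta\le1/2$,
\[
d_2^{\max}\le\frac{C}{\log(1/\delta)},
\]
where $C$ depends only on $g$ and $n$.
\item[(b)] Let $g=-1$ and $\tau=\min\{n_c,n-n_c\}$. For every $\delta>0$,
\[
d_2^{\max}\ge\frac{\tau}{\log(12+6\tau/\delta)}.
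\]
\end{enumerate}
In particular, for $n_f=0$, $\cD$ is a proper subset of $\cD^*$ for every rational $g\neq1$, and $\cD$ is not a polygon for $g=-1$.
\end{theorem}

The quantity $d_2^{\max}$ is well defined because DF and the bypass achieve $(n,0)$. For the last sentence, note that $\cD^*$ contains $(n,\min\{n-n_c,n_c/2\})$, which (a) excludes. If $\cD$ were a polygon, then $d_2^{\max}$ would be continuous and piecewise linear in $d_1$. It vanishes at $d_1=n$, so it would be $O(\delta)$, contradicting (b).

Part (a) is proved in Appendices~\ref{app:ent} and~\ref{app:rat}. We prove (b) here. The idea is that $-1$ and $1$ agree modulo 2, so node 4 can read one bit per digit through the residue $2u$, provided that carries are suppressed. We describe the real part of the band; the imaginary part is used in the same way.

\subsection{Encoding}
Fix an even $k\ge12$ and let $m=\lfloor\log_kK\rfloor$. Subscripts $\ell$ denote digits in base $k$. Let $u,z$ be uniform on $\{0,\dots,k^m-1\}$, and let $w$ have $m$ uniform digits in $\{0,1\}$. The relay learns $s=u+w$ in advance from the uplink. Define
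\[
\phi(s)=\sum_{\ell=0}^{m-1}k^{\ell+1}\,\mathbf{1}\{s_\ell\ge k/2\},
\]
and take $a=u-\phi(s)+z$, $b=w$, and $x=s$.

\subsection{Relay processing}
The relay sees $s-\phi(s)+z$. It decodes $z$ and sends it on the downlink.

\subsection{Processing feedback at the sources}
Source 1 has to know $\phi(s)$. This can be arranged in two ways.

\emph{With feedback.} We have $s_\ell-u_\ell\in\{0,1,2\}$ modulo $k$. Hence $s_\ell$ and $u_\ell$ lie in the same half of $\{0,\dots,k-1\}$ unless $s_\ell\in\{0,1,k/2,k/2+1\}$. The relay feeds back these exceptional positions, together with the half that contains each such $s_\ell$. The digits $s_0,\dots,s_{m-1}$ are independent and uniform, so with probability tending to one there are at most $5m/k$ exceptional positions. (Otherwise an error is declared.) The description takes at most $m(h_2(5/k)+5/k)\le(6/k)\,m\log k$ bits, where $h_2$ is the binary entropy function. The feedback cost is therefore at most $6/k$ per unit share.

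\emph{Without feedback.} Source 1 avoids the digits $k/2-1$ and $k-1$ in $u$. Then $u+w$ has no carries and $\phi(s)=\phi(u)$. User 1 loses $1-\log(k-2)/\log k\le6/k$ per unit share.

\subsection{Decoding at the destinations}
Node 3 sees $x-b=u$ and receives $z$ on the downlink. Node 4 sees $x+a=2s-\phi(s)-w+z$. It subtracts $z$ and adds $\sum_{\ell<m}k^\ell$, which gives
\[
2s_mk^m+\sum_{\ell=0}^{m-1}\Big(2\big(s_\ell\bmod\tfrac k2\big)+1-w_\ell\Big)k^\ell.
\]
Each bracket lies in $\{0,\dots,k-1\}$, so it is the $\ell$-th digit of this number. Its parity reveals $w_\ell$.

\subsection{Achievable region}
Per unit share, this strategy costs 1 on the uplink and 1 on the downlink and yields $(2,1/\log k)$. In addition, at most $6/k$ is paid either in feedback or in the rate of user 1. The proof of Lemma~\ref{lem:comb} applies to it unchanged.

Here $c=n_c$ and $\alpha=\beta=n-n_c$. Give share $\tau$ to this strategy and $c-\tau$ to DF, and let source 1 bypass the band at rate $\alpha-\tau$. Before the payment, the total is $(n,\tau/\log k)$. Let $k$ be the least even integer that is at least $\max\{12,6\tau/\delta\}$, and use the version with feedback in a fraction $n_f/\delta$ of the share. The feedback cost is then at most $n_f$, and user 1 loses at most $\delta-n_f=n-d_1$. Since $k\le12+6\tau/\delta$, this proves Thm.~\ref{thm:rat}(b).

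\section{Net Feedback Gain}
\label{sec:gain}
Let $d_\Sigma^{\LD}=\max_{\cD_{\LD}}(d_1+d_2)$ and
\[
\omega=\min\{n_c-|n_s-n_r|,\ n_s+n_r-3n_c\}.
\]
The two terms in this minimum sum to $2(\min\{n_s,n_r\}-n_c)$, so $\omega>0$ is possible only if $n_c<\min\{n_s,n_r\}$. Thm.~\ref{thm:ach} and \eqref{eq:y} give, for every $g\ne1$ and all exponents,
\begin{equation}
\label{eq:loss}
d_\Sigma=d_\Sigma^{\LD}-\tfrac12(\omega-n_f)^+.
\end{equation}
The ratio $d_\Sigma/d_\Sigma^{\LD}$ is at least $5/6$. Indeed, when there is a loss,
\[
2d_\Sigma\ge3c+\alpha+\beta=\tfrac23(2c+\alpha)+\tfrac23(2c+\beta)+\tfrac13(c+\alpha+\beta)\ge\tfrac53d_\Sigma^{\LD}.
\]
Equality holds for $(n_c,n_s,n_r,n_f)=(1,2,2,0)$.

The efficiency of feedback is measured in \cite{CST} by the sum-rate gained per feedback bit. If $n_c>n_r$, then for every $g$,
\[
d_\Sigma=\min\{2(n_r+n_f),\ 2n_s,\ 2n_c,\ \max\{n_s,n_c\}\}.
\]
The gain of two bits per feedback bit found in \cite{CST} thus carries over to the Gaussian sum-GDoF, and it cannot be exceeded there.

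If $n_c\le n_r$, the LD model predicts no gain. By \eqref{eq:loss}, for $g\ne1$ the true gain is $\frac12\min\{n_f,(\omega)^+\}$, that is, half a bit per feedback bit until the LD value is restored.

Away from the maximum sum-rate, feedback can be worth much more. In the setting of Thm.~\ref{thm:rat} with $g=-1$, keep user 1 at $d_1=n$. User 2 then gets zero GDoF without feedback, and $\Theta(1/\log(1/n_f))$ with it as $n_f\to0$. Its gain per feedback bit is unbounded.

\section{Summary}
\label{sec:sum}
We have determined how far the capacity region of the LD butterfly network with feedback extends to the Gaussian network with symmetric exponents. It gives the GDoF region for all exponents exactly when $g=1$. Otherwise one more inequality is needed, which settles the sum-GDoF, and also the whole region when $g\notin\mathbb{Q}$. For rational $g\ne1$ the region can be smaller, and for $g=-1$ it need not be a polygon. The exact region for rational $g\ne1$ with $n_c<\min\{n_s,n_r\}$ remains open in general.

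\begin{thebibliography}{99}
\bibitem{AH} A.~S. Avestimehr and T.~Ho, ``Approximate capacity of the symmetric half-duplex Gaussian butterfly network,'' in \emph{Proc. IEEE Information Theory Workshop}, 2009, pp. 311--315.
\bibitem{ADT} A.~S. Avestimehr, S.~Diggavi, and D.~Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011.
\bibitem{CST} A.~Chaaban, A.~Sezgin, and D.~Tuninetti, ``Achieving net feedback gain in the butterfly network with a full-duplex bidirectional relay,'' arXiv:1207.6540, 2012. A version appears in \emph{Information Theory, Combinatorics, and Search Theory}, Springer, 2013.
\bibitem{MDFT} S.~Mohajer, S.~Diggavi, C.~Fragouli, and D.~Tse, ``Approximate capacity of Gaussian interference-relay networks with weak cross links,'' arXiv:1005.0404, 2010.
\bibitem{GCS} S.~Gherekhloo, A.~Chaaban, and A.~Sezgin, ``The generalized degrees of freedom of the interference relay channel with strong interference,'' arXiv:1310.1314, 2013.
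\bibitem{AK} M.~Anand and P.~R. Kumar, ``On approximating Gaussian relay networks by deterministic networks,'' arXiv:0904.0828, 2009.
\bibitem{SA} I.~Shomorony and A.~S. Avestimehr, ``Two-unicast wireless networks: Characterizing the degrees of freedom,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~1, 2013.
\bibitem{EO} R.~Etkin and E.~Ordentlich, ``On the degrees-of-freedom of the $K$-user Gaussian interference channel,'' arXiv:0901.1695, 2009.
\bibitem{MGK} A.~S. Motahari, S.~Oveis Gharan, and A.~K. Khandani, ``Real interference alignment with real numbers,'' arXiv:0908.1208, 2009.
\bibitem{WSV} Y.~Wu, S.~Shamai, and S.~Verd\'u, ``Information dimension and the degrees of freedom of the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~1, 2015.
\bibitem{Sun} H.~Sun, ``Capacity meets the four subspace problem: Distributed linear computation and the cross-ratio,'' arXiv:2610.42023, 2026.
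\bibitem{NG} B.~Nazer and M.~Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~10, 2011.
\bibitem{CJW} V.~Cadambe, S.~A. Jafar, and C.~Wang, ``Interference alignment with asymmetric complex signaling: Settling the H{\o}st-Madsen--Nosratinia conjecture,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, 2010.
\bibitem{NNC} S.~H. Lim, Y.-H. Kim, A.~El Gamal, and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, 2011.
\bibitem{TV} T.~Tao and V.~Vu, \emph{Additive Combinatorics}. Cambridge University Press, 2006.
\bibitem{Tao} T.~Tao, ``Sumset and inverse sumset theorems for Shannon entropy,'' arXiv:0906.4387, 2009.
\bibitem{GGMT} W.~T. Gowers, B.~Green, F.~Manners, and T.~Tao, ``On a conjecture of Marton,'' \emph{Ann. of Math.}, vol.~201, 2025.
\bibitem{Goh} M.~K. Goh, ``On an entropic analogue of additive energy,'' arXiv:2406.18798, 2024.
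\bibitem{Energy} ``Structure of sets with tightly controlled energy,'' arXiv:2612.23514, 2026.
\bibitem{KV} V.~A. Kaimanovich and A.~M. Vershik, ``Random walks on discrete groups: Boundary and entropy,'' \emph{Ann. Probab.}, vol.~11, no.~3, 1983.
\end{thebibliography}

\appendices
\section{Proof of Thm.~\ref{thm:outer}}
\label{app:outer}
\subsection{The bounds \eqref{eq:LD}}
Set $X_0=(X_r,F)$ and $Y_1=Y_2=F$. By \cite[Sect.~II-B]{CST}, achievable rates satisfy, for some input distribution meeting the power constraints,
\begin{align*}
R_1&\le\min\{I(X_1;Y_0,Y_2,Y_3|X_0,X_2),\ I(X_0,X_1;Y_2,Y_3|X_2),\ I(X_0,X_1,X_2;Y_3)\},\\
R_1+R_2&\le I(X_0,X_1,X_2;Y_3,Y_4),\\
R_1+R_2&\le I(X_2;Y_4,Y_1,Y_0|Y_3,X_1,X_0)+I(X_0,X_1,X_2;Y_3),\\
R_1+R_2&\le I(X_2;Y_4,Y_1|Y_3,Y_0,X_1,X_0)+I(X_1,X_2;Y_3,Y_0|X_0),
\end{align*}
and symmetrically for $R_2$. We bound each output entropy by that of a Gaussian variable with the same second moment. The first line gives \eqref{eq:LDa}. The second gives \eqref{eq:LDb}, because $Y_4-Y_3$ has power $O(P^{n_c})$. The third gives \eqref{eq:LDc}, because $Y_0-P^{(n_s-n_c)/2}(A+(Y_3-X)/g)$ has power $O(P^{(n_s-n_c)^+})$. In the fourth line the first term is zero and the second gives \eqref{eq:LDd}.

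\subsection{Conventions}
If $n_c\ge n_s$, then \eqref{eq:new} follows from the sum of \eqref{eq:LDc} and \eqref{eq:LDd}. If $n_c\ge n_r$, it follows from the sum of \eqref{eq:LDb} and \eqref{eq:LDc}. Assume from now on that $n_c\le\min\{n_s,n_r\}$.

Fix $P$ and a code of length $N$. All signals below are length-$N$ vectors. Put $L=N\log P$ and $r_j=R_j/\log P$. We write $\lesssim$ for an inequality that holds up to an additive term $O(N)$, with a constant independent of $P$. For large $N$, Fano's inequality gives $H(M_j|Y_{j+2})\lesssim0$. We say that $\Omega$ \emph{approximates} a vector $V$ if some function $\hat V$ of $\Omega$ has $\mathbb{E}\|V-\hat V\|^2=O(N)$. We use three standard facts.

\begin{enumerate}
\item[(F1)] If $V\in\Zi^N$ has $\mathbb{E}\|V\|^2=O(NP^y)$ with $y\geq0$, then $H(V)\lesssim yL$. This follows by adding a uniform dither and applying the Gaussian entropy bound. Applied to $V-[\hat V]$, it shows that $H(V|\Omega)\lesssim0$ if $\Omega$ approximates $V$.
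\item[(F2)] Let $\Omega,\Omega'$ be functions of $(M_1,M_2,Z_0)$, as all inputs and $Y_0$ are. If $Y_{j+2}-Z_{j+2}$ can be estimated from $\Omega$ with squared error $O(NP^y)$, $y\geq0$, then $I(\Omega';Y_{j+2}|\Omega)\lesssim yL$. This follows from the Gaussian entropy bound and $h(Y_{j+2}|\Omega,\Omega')\ge h(Z_{j+2})$. In particular, if $\Omega$ approximates $Y_{j+2}-Z_{j+2}$, then $H(M_j|\Omega)\lesssim0$.
\item[(F3)] $I(M_1,M_2;Y_0)=h(Y_0)-h(Z_0)\lesssim n_sL$, because the inputs at time $i$ are functions of $(M_1,M_2,Y_0^{i-1})$.
\end{enumerate}

\subsection{The bound \eqref{eq:new}}
Define
\[
U=[X+A+gB],\qquad \bar X=[P^{-n_c/2}X],\qquad G=(F,\bar X).
\]
The variable $G$ is a function of $Y_0$, and by (F1),
\begin{equation}
\label{eq:HG}
H(G)\lesssim(n_f+n_r-n_c)L.
\end{equation}
Since $A$ is a function of $(M_1,F)$ and $Y_3+A$ approximates $U$, we have $H(M_1,U|G,Y_3)\lesssim0$. Also, $P^{n_c/2}\bar X$ estimates $X+gB$ with squared error $O(NP^{n_c})$, so $I(M_1,U;Y_3|G)\lesssim n_cL$ by (F2). The same argument applies at node 4, with $Y_4+gB$ in place of $Y_3+A$. Hence
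\begin{equation}
\label{eq:MU}
H(M_j,U|G)\lesssim n_cL,\qquad j=1,2.
\end{equation}
By submodularity,
\[
H(M_1,M_2|G)+H(U|G)\le H(M_1,U|G)+H(M_2,U|G)\lesssim2n_cL.
\]
Together with \eqref{eq:HG}, this gives
\begin{equation}
\label{eq:first}
(r_1+r_2)L+H(U|G)\lesssim(n_r+n_c+n_f)L.
\end{equation}

Next, $Y_0$ determines $X$ and approximates $A+B$, because $n_s\ge n_c$. Moreover $U-X$ approximates $A+gB$. Since $g\ne1$, the pair $(Y_0,U)$ approximates both $A$ and $B$, so $H(M_1,M_2|Y_0,U)\lesssim0$ by (F2). Using (F3) and the fact that $G$ is a function of $Y_0$,
\begin{equation}
\label{eq:second}
(r_1+r_2)L\lesssim I(M_1,M_2;Y_0)+H(U|Y_0)\lesssim n_sL+H(U|G).
\end{equation}
Add \eqref{eq:first} and \eqref{eq:second}, divide by $L$, and let $P\to\infty$. This yields \eqref{eq:new}.

\section{An entropy inequality}
\label{app:ent}
In this appendix all variables are discrete, have finite entropy, and take values in an abelian group. The inequality we need says the following. If $W-U$ is almost independent of $U$ and of $W$, then no fixed integer combination of $U$ and $W$ can determine both, unless $H(W|U)$ is small.

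\begin{lemma}
\label{lem:main}
Let $D=W-U$ satisfy $I(D;U)\le\theta$ and $I(D;W)\le\theta$. For all integers $k_1,k_2$, not both zero, and every integer $J\ge1$,
\[
H(W|U)\le H(U,W\,|\,k_1U+k_2W)+90(|k_1|+|k_2|)\Big(\frac{H(U)}J+2^{J+1}\theta\Big).
\]
\end{lemma}

The proof combines the pigeonhole argument over scales from the asymmetric Balog--Szemer\'edi--Gowers theorem \cite[Sect.~2.6]{TV} with the submodularity argument from the entropic form of that theorem \cite{Tao}, \cite[Lemma~A.2]{GGMT}. Related asymmetric entropic statements appear in \cite{Goh,Energy}. We begin with a standard consequence of the Ruzsa calculus \cite{Tao}, proved here for completeness.

\begin{lemma}
\label{lem:ruzsa}
Let $(Y,Y')$ have any joint law. Let $S,S'$ be independent, with the laws of $Y,Y'$, and put $\Delta=2H(S+S')-H(S)-H(S')$. Then $H(k_1Y+k_2Y')\le H(Y)+3(|k_1|+|k_2|)\Delta$.
\end{lemma}
\begin{proof}
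If $Z$ is independent of $(V,V')$, then
\begin{equation}
\label{eq:tri}
H(V-V')\le H(V-Z)+H(Z-V')-H(Z).
\end{equation}
Indeed, the pair $(V-Z,Z-V')$ determines $V-V'$, and given $(V,V')$ it determines $Z$. If $V,V',Z$ are independent, then $I(V;V+V'+Z)\le I(V;V+Z)$, which is the inequality \cite{KV}
\begin{equation}
\label{eq:kv}
H(V+V'+Z)\le H(V+Z)+H(V'+Z)-H(Z).
\end{equation}

Let $\tilde S$ be another copy of $S$, and take $S,S',\tilde S$ independent of each other and of everything else. Define $\sigma(V)=H(V-S)-H(S)$. For any $(V,V')$, apply \eqref{eq:tri} to $(V,S-V')$ with $Z=\tilde S$, and then \eqref{eq:kv} to $V'+\tilde S-S$ with $Z=-S$. This gives
\begin{equation}
\label{eq:sub}
\sigma(V+V')\le\sigma(V)+\sigma(V')+\sigma(Y).
\end{equation}

We have $\sigma(-Y')=H(S+S')-H(S)\le\Delta$. By \eqref{eq:tri} with $Z=-S'$, $\sigma(Y)\le\Delta$. By \eqref{eq:kv} with $Z=S'$, $\sigma(-Y)\le H(S+\tilde S+S')-H(S)\le\Delta$. By \eqref{eq:tri} with $Z=-\tilde S$, $\sigma(Y')\le\sigma(-Y')+\sigma(-Y)\le2\Delta$.

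Now $k_1Y+k_2Y'$ is a sum of $|k_1|+|k_2|$ terms of the form $\pm Y$ or $\pm Y'$. By \eqref{eq:sub}, $\sigma(k_1Y+k_2Y')\le3(|k_1|+|k_2|)\Delta$. The lemma follows from $H(V)\le H(Y)+\sigma(V)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
\emph{Step 1: a Markov chain.} Let $(V_j)_{j\in\mathbb{Z}}$ be the Markov chain in which each of the pairs $(V_{2j},V_{2j+1})$ and $(V_{2j},V_{2j-1})$ has the law of $(U,W)$. Its law is invariant under $j\mapsto j+2$ and $j\mapsto-j$. Since $H(U|D)=H(W|D)$, we have $|H(V_j)-H(U)|\le\theta$ for all $j$.

Each increment of the chain has entropy $H(D)$, and it has entropy at least $H(D)-\theta$ given either of its endpoints. By the chain rule and the Markov property, the increments between positions $j$ and $l$ have mutual information at most $|l-j|\theta$ with $V_j$. Hence
\begin{equation}
\label{eq:inc}
H(V_l|V_j)\le H(V_l-V_j)\le H(V_l|V_j)+|l-j|\theta.
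\end{equation}

\emph{Step 2: choice of a scale.} For odd $m$, the quantity $i_m=I(V_j;V_{j+m})$ does not depend on $j$. It lies in $[0,H(U)]$ and does not increase with $m$. So some $m\in\{1,3,7,\dots,2^J-1\}$ satisfies $i_m-i_{2m+1}\le H(U)/J$. Put
\[
h_0=H(U)-i_m,\qquad \xi=H(U)/J+2^{J+1}\theta.
\]
If $m\le|l-j|\le2m+1$, data processing gives $i_{2m+1}\le I(V_j;V_l)\le i_m$. With \eqref{eq:inc}, it follows that for such $j,l$,
\begin{equation}
\label{eq:flat}
|H(V_l|V_j)-h_0|\le\xi,\qquad |H(V_l-V_j)-h_0|\le\xi.
\end{equation}

Let $\Gamma=(\Gamma_0,\Gamma_1)=(V_{-m},V_{m+1})$. By the Markov property, for $j\in\{0,1\}$,
\begin{align*}
H(V_j|\Gamma)&=H(V_j|\Gamma_0)+H(\Gamma_1|V_j)-H(\Gamma_1|\Gamma_0),\\
H(V_0,V_1|\Gamma)&=H(V_0|\Gamma_0)+H(W|U)+H(\Gamma_1|V_1)-H(\Gamma_1|\Gamma_0).
\end{align*}
Thus \eqref{eq:flat} gives
\begin{equation}
\label{eq:bridge}
|H(V_j|\Gamma)-h_0|\le3\xi,\qquad H(V_0,V_1|\Gamma)\ge H(W|U)+h_0-3\xi.
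\end{equation}

\emph{Step 3: a small independent sum.} Let $S,S'$ be conditionally independent given $\Gamma$, where $(S,\Gamma)$ has the law of $(V_0,\Gamma)$ and $(S',\Gamma)$ has the law of $(V_1,\Gamma)$. Consider
\[
\Pi_1=(S-\Gamma_0,\ S'-\Gamma_1),\qquad \Pi_2=(S-\Gamma_1,\ S'-\Gamma_0).
\]
By \eqref{eq:flat}, each has entropy at most $2h_0+2\xi$. Together they determine $\Gamma_1-\Gamma_0$, and given $\Gamma$ they determine $(S,S')$. Therefore
\[
H(\Pi_1,\Pi_2)\ge H(\Gamma_1-\Gamma_0)+H(S|\Gamma)+H(S'|\Gamma)\ge3h_0-7\xi.
\]
Each of $\Pi_1,\Pi_2$ determines $S+S'-\Gamma_0-\Gamma_1$. By submodularity,
\[
H(S+S'|\Gamma)\le H(S+S'-\Gamma_0-\Gamma_1)\le H(\Pi_1)+H(\Pi_2)-H(\Pi_1,\Pi_2)\le h_0+11\xi.
\]
It follows that $2H(S+S'|\Gamma)-H(S|\Gamma)-H(S'|\Gamma)\le28\xi$.

\emph{Step 4: conclusion.} Apply Lemma~\ref{lem:ruzsa} to the law of $(V_0,V_1)$ given each value of $\Gamma$, and average. This gives
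\[
H(k_1V_0+k_2V_1|\Gamma)\le h_0+3\xi+84(|k_1|+|k_2|)\xi.
\]
Finally, $H(V_0,V_1|\Gamma)\le H(k_1V_0+k_2V_1|\Gamma)+H(U,W|k_1U+k_2W)$. Comparing with \eqref{eq:bridge} proves the lemma.
\end{proof}

\section{Proof of Thm.~\ref{thm:rat}(a)}
\label{app:rat}
Write $g=p/q$ with coprime integers $p\ne q$. We keep the notation of Appendix~\ref{app:outer}, with $n_s=n_r=n$, and put $\delta'=n-r_1+n_f$. Define
\[
D=[(1-g)B],\qquad W=U+D.
\]
Then $D$ is a function of $(M_2,F)$. Each coordinate of $W$ is within a constant of that of $X+A+B$, so $Y_0$ approximates $W$ and $H(W|Y_0)\lesssim0$. By (F1), $H(U)\lesssim nL$. We bound the other quantities in Lemma~\ref{lem:main} in turn.

\emph{The dependence between $D$ and $W$.} The pair $(Y_0,M_2)$ determines $X+gB$, so $H(M_1|Y_0,M_2)\lesssim0$ by (F2). With (F3),
\begin{equation}
\label{eq:leak}
I(M_2;Y_0)=I(M_1,M_2;Y_0)-I(M_1;Y_0|M_2)\lesssim(n-r_1)L.
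\end{equation}
In particular $r_1L\lesssim nL$, and so $H(F)\le n_fL\lesssim\delta'L$. It also follows that
\[
I(D;W)\le I(M_2;Y_0)+H(F)+H(W|Y_0)\lesssim\delta'L.
\]

\emph{The dependence between $D$ and $U$.} By \eqref{eq:HG} and \eqref{eq:MU}, $H(M_1,F,U)\lesssim(n+n_f)L$, that is, $H(F,U|M_1)\lesssim\delta'L$. Since the messages are independent,
\[
I(D;U)\le H(F)+I(M_2;U|F)\le H(F)+I(M_2;F,U|M_1)\lesssim2\delta'L.
\]

\emph{An integer combination.} Let $\Psi=qU-pW=(q-p)U-pD$. Then $\Psi/(q-p)=U-\frac{g}{1-g}D$ approximates $X+A$, so $H(M_2|\Psi)\lesssim0$ by (F2). The triple $(M_2,F,\Psi)$ determines $D$, and hence $U$ and $W$. Therefore
\[
H(U,W|\Psi)\lesssim H(F)\lesssim\delta'L.
\]

\emph{The entropy $H(W|U)$.} The pair $(Y_0,D)$ approximates $X+A$, so $H(M_2|Y_0,D)\lesssim0$. With \eqref{eq:leak}, this gives $r_2L\lesssim\delta'L+H(D)$. Since $H(D)=H(W|U)+I(D;U)$,
\[
r_2L\lesssim H(W|U)+3\delta'L.
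\]

Now fix $J$ and apply Lemma~\ref{lem:main} in the group $\Zi^N$, with $(k_1,k_2)=(q,-p)$ and $\theta=\max\{I(D;U),I(D;W)\}\lesssim2\delta'L$. Dividing by $L$ and letting $P\to\infty$, we obtain
\[
d_2\le4\delta+90(|p|+|q|)\Big(\frac nJ+2^{J+2}\delta\Big)\qquad\text{for every }J\ge1.
\]
If $\delta=0$, letting $J\to\infty$ gives $d_2=0$. If $0<\delta\le1/2$, the choice $J=\lceil\frac12\log(1/\delta)\rceil$ gives $2^{J+2}\delta\le8\sqrt\delta$, and hence $d_2\le C/\log(1/\delta)$ with $C$ depending only on $g$ and $n$.

\end{document}
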